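\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}

\title{Beating Three Shuffles: Dense MAPF on Even-Sided Grids and an
$11n/4+O(1)$ Bound on the Routing Number of the Square Grid}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A standard way to solve dense Multi-Agent Path Finding (MAPF) on a grid is to
shuffle the rows, then the columns, and then the rows again. A lone agent would
need only two of these phases. When an adversary chooses the goals, must the
third be paid for in full? We show that on square grids it need not be, even
when every vertex is occupied. For even $m\ge4$, every instance on the
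$m\times m$ grid has a solution of makespan $\frac{11}{4}m+O(1)$; the guarantee
of Guo and Yu is $12m$. The proof shows that every permutation of the
$n\times n$ grid can be realized by at most $\frac{11}{4}n+28$ rounds of disjoint
swaps, improving the leading constant of the classical $3n$ bound on the
routing number of the grid.

At half density, the cost of the third shuffle disappears. On an $m_1\times m_2$
grid with even sides, larger than $2\times2$, every instance with at most two
starts and two goals in each $2\times2$ tile has a solution of makespan
$m_1+m_2+O(1)$. This is optimal in the worst case up to the additive constant.
All of our algorithms are deterministic, run in polynomial time, and assume a
grid without obstacles.
\end{abstract}

\section{Introduction}\label{sec:intro}
We study how long it takes, in the worst case, to move many labeled agents to
their goals on a crowded grid without collisions. \citet{GY} obtain small
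constants for this problem from the Rubik Table algorithm \citep{SY}. The
algorithm gives each agent a \emph{transit column}. A row shuffle takes the
agent to that column, a column shuffle takes it to its goal row, and another
row shuffle takes it to its goal. On a grid with $m_1$ rows and $m_2\le m_1$
columns, the resulting makespan is $4m_1+8m_2$ at full density, and
$m_1+2m_2+o(m_1)$ when the agents are evenly spread at density at most
$\frac12$.

The second bound is the total length of the three shuffles, whereas the
diameter of the grid is only $m_1+m_2-2$. Guo and Yu narrow this gap in
experiments with two heuristics: they choose transit columns by bottleneck
matching, and they let consecutive shuffles overlap in time. We ask what these
two freedoms are worth against an adversary. \emph{Can a choice of transit
columns, or an overlap of the shuffles, beat the length of three shuffles for
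every assignment of goals?} The answer depends on the density. Up to half
density, for evenly spread agents, the choice of columns alone closes the whole
gap. At full density it saves nothing in the worst case, but on a square grid
it does once the shuffles overlap.

Our results are listed below and compared with those of Guo and Yu in
Table~\ref{tab:summary}. The MAPF bounds are for obstacle-free grids with even
sides, larger than $2\times2$, and every $O(1)$ is an absolute constant. In
deterministic polynomial time:
\begin{itemize}[leftmargin=5mm]
\item Every instance, at any density, can be solved with makespan
$m_1+2m_2+O(1)$ (Theorem~\ref{t:full}). Thus shuffles can run at unit speed
without any empty vertex.
\item Every \emph{balanced} instance, one with at most two starts and two goals
per $2\times2$ tile, can be solved with makespan $m_1+m_2+O(1)$
(Theorem~\ref{t:half}). This matches the diameter up to the additive constant.
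\item Every instance on an $m\times m$ grid, at any density, can be solved with
makespan $\frac{11}{4}m+O(1)$ (Theorem~\ref{t:square}). This follows from our
main result: for every $n$, the routing number of the $n\times n$ grid is at
most $\frac{11}{4}n+28$ (Theorem~\ref{t:rt}).
\item The bounds extend to 3D grids with even sides of length at least $4$,
where the diameter is matched for evenly spread agents at density up to
$\frac14$ (Theorem~\ref{t:3d}).
\end{itemize}

\begin{table}[h]
\centering\small
\begin{tabular}{|l|c|c|c|}
\hline
\textbf{Instances} & \textbf{Guo and Yu} & \textbf{This paper} & \textbf{Diameter}\\
\hline
Any density & $4m_1+8m_2$ & $m_1+2m_2+O(1)$ & $m_1+m_2-2$\\
\hline
Any density, $m\times m$ & $12m$ & $2.75m+O(1)$ & $2m-2$\\
\hline
Density $\le 1/2$ & $3m_1+4m_2+o(m_1)$ & $m_1+2m_2+O(1)$ & $m_1+m_2-2$\\
\hline
Density $\le 1/2$, balanced & $m_1+2m_2+o(m_1)$ & $m_1+m_2+O(1)$ & $m_1+m_2-2$\\
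\hline
\end{tabular}
\caption{Worst-case makespan on even-sided 2D grids. Guo and Yu state the bound
in the last row for random instances, which they first make balanced.}
\label{tab:summary}
\end{table}

\noindent\textbf{Related work.}
Minimizing the makespan on grids is NP-hard \citep{Dem}. Constant-factor
approximations are known \citep{Dem,Yu}, with large constants. Dense instances
have also been studied on polyominoes \citep{Fek} and on general graphs
\citep{MY}.

The row--column--row scheme is much older than its use in MAPF \citep{BA}.
\citet{ACG} defined the \emph{routing number} of a graph as the least number of
rounds of disjoint swaps along edges that suffices for every permutation of its
vertices. Their product theorem gives $3n$ for the $n\times n$ grid. This bound
remains the standard one in qubit routing \citep{Bap,LXD}, where bottleneck
matching has also been used as a heuristic \citep{BLT}. To our knowledge, no
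leading constant below $3$ was known.

Faster mesh routing is known when a vertex may queue several packets
\citep{Kri,KKR}, down to $2n+O(1)$ steps with queues of size two \citep{KMS}.
We borrow from this literature the idea that packets starting far from the
boundary have time to spare. Its algorithms do not apply when a vertex holds
one agent. With one item per vertex, \emph{sorting} a mesh into snake order
takes $3n-o(n)$ steps \citep{SS}. That lower bound relies on processors not
knowing the input, so it does not constrain a central planner.

Our choice of columns at half density is an application of the stable-matching
method of \citet{Gal}; see \citet{BKW} for its use with lists of unequal sizes.
The first step of our full-density algorithm splits the items in two as in a
Bene\v{s} network \citep{Ben}.

\medskip
\noindent\textbf{Organization.}
Sec.~\ref{sec:pre} fixes the models and the basic tools. Sec.~\ref{sec:tiles}
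converts swap schedules into MAPF solutions. Sec.~\ref{sec:half} treats half
density and shows where three separate shuffles stop being enough.
Sec.~\ref{sec:fold} proves the $\frac{11}{4}$ bound. We turn to 3D in
Sec.~\ref{sec:3d} and conclude in Sec.~\ref{sec:concl}.

\section{Preliminaries}\label{sec:pre}
\subsection{Multi-Agent Path Finding on Grids}
We use the model of \citet{GY}. Agents have distinct starts and distinct goals.
In a \emph{step}, each agent waits or moves to an adjacent vertex. Two agents
may not occupy the same vertex or traverse one edge in opposite directions.
In particular, agents filling a cycle may rotate along it. The \emph{makespan}
is the number of steps of a solution.

Unless stated otherwise, the grid has $m_1$ rows and $m_2$ columns, both numbers
are even, and the grid is not $2\times2$. We partition it into $2\times2$
\emph{tiles}. We write $[n]=\{1,\dots,n\}$.

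\subsection{Swap Routing on a Table}
To keep the two models apart, we speak of tables, items, and rounds when swaps
are allowed.

\begin{problem}[Swap Routing]
A table has $n_1$ rows, numbered downward, and $n_2$ columns. Cell $(x,y)$ lies
in column $x$ and row $y$. Items have distinct start cells and distinct goal
cells. A \emph{round} exchanges the contents of some disjoint pairs of adjacent
cells. Find a short \emph{schedule}, that is, a sequence of rounds, that takes
every item to its goal.
\end{problem}

A schedule is \emph{alternating} if $x+y+t$ has the same parity for all of its
exchanges, where $t$ is the round and $(x,y)$ is the left or upper cell of the
exchanged pair. Empty cells or vertices may be filled with virtual items or
agents. Schedules and MAPF solutions can be run backward.

We will also superimpose schedules. Suppose that, at each cell, all exchanges
of one schedule occur in earlier rounds than all exchanges of another. Their
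union is then a schedule. It has the same effect as running the first and then
the second, because exchanges on disjoint pairs commute.

\subsection{Matching and Sorting Tools}
We need two classical results. In both, the objects can be found in polynomial
time.

\begin{theorem}[Edge Coloring, \citealp{Kon}]\label{t:konig}
The edges of a bipartite multigraph of maximum degree at most $d$ can be
partitioned into $d$ matchings. If the multigraph is $d$-regular, these
matchings are perfect.
\end{theorem}

\begin{theorem}[Common Transversal, \citealp{FF}]\label{t:ff}
Let $A_1,\dots,A_n$ and $A'_1,\dots,A'_n$ be finite sets such that
\[
\Bigl|\bigcup_{y\in Y}A_y\cap\bigcup_{y\in Y'}A'_y\Bigr|\ge|Y|+|Y'|-n
\qquad\text{for all }Y,Y'\subseteq[n].
\]
Then there is an $n$-element set that can be enumerated as $a_1,\dots,a_n$ with
$a_y\in A_y$, and also as $a'_1,\dots,a'_n$ with $a'_y\in A'_y$.
\end{theorem}

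All motion will come from odd-even sort. Positions $1,\dots,n$ of a path hold
keys. Edge $i$ joins positions $i$ and $i+1$ and has an integer \emph{release
time} $r_i\ge0$, which is zero unless specified. It is \emph{active} in round
$t$ if $t>r_i$ and $t+i$ has a prescribed parity, the \emph{phase}. An active
edge exchanges its keys when the left key is larger. The next lemma is a form
of the usual zero-one analysis that keeps track of where exchanges occur.

\begin{lemma}[Odd-Even Sort with Release Times]\label{l:sort}
Let $D\ge0$ be an integer. The following hold for either phase.
\begin{enumerate}[label=(\alph*)]
\item Suppose that the keys are $j$ zeros and $n-j$ ones. Let $P_i$ count the
ones initially in positions at most $i$, and let $Q_i$ count the zeros
initially in positions greater than $i$, so that $Q_i-P_i=j-i$. If
\begin{equation}\label{eq:crit}
r_i+P_i+Q_i\le D\qquad\text{whenever }P_i>0\text{ and }Q_i>0,
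\end{equation}
then edge $i$ makes no exchange after round $D-|i-j|$, and the keys are sorted
after round $D$.
\item Suppose that the keys are a permutation of $[n]$. If \eqref{eq:crit}
holds for every threshold $j$ when keys at most $j$ are read as zeros and the
others as ones, then the keys are sorted after round $D$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $P_i^t,Q_i^t$ be the counts just before round $t$. They change only
when edge $i$ makes an exchange, and then both drop by one. We show by
induction on $t$ that an exchange on edge $i$ in round $t$ implies
\begin{equation}\label{eq:pot}
t+P_i^t+Q_i^t\le D+2.
\end{equation}
Both counts are positive at such an exchange, so \eqref{eq:pot} follows from
\eqref{eq:crit} if $t\le r_i+2$.

Otherwise edge $i$ was active in round $t-2$, and its keys were in order after
that round. So edge $i-1$ or edge $i+1$ made an exchange in round $t-1$, while
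edge $i$ was inactive. In the first case, position $i$ held a zero before round
$t-1$, whence $P_{i-1}^{t-1}=P_i^t$ and $Q_{i-1}^{t-1}=Q_i^t+1$. In the second,
position $i+1$ held a one, whence $P_{i+1}^{t-1}=P_i^t+1$ and
$Q_{i+1}^{t-1}=Q_i^t$. Either way, the induction hypothesis gives
\eqref{eq:pot}.

Two positive integers that differ by $|i-j|$ sum to at least $2+|i-j|$. Hence
\eqref{eq:pot} gives $t\le D-|i-j|$. An unsorted sequence would eventually
cause another exchange, so the keys are sorted after round $D$.

(b) Thresholding the keys commutes with the action of an active edge, and a
sequence is sorted when all its thresholded versions are.
\end{proof}

Since $P_i+Q_i\le n$, any permutation of a path of $n$ cells takes at most $n$
rounds. Every schedule below consists of odd-even sorts on parts of rows and
columns, run forward or backward. The phase of each sort is ours to choose, so
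\emph{all these schedules can be made alternating}.

\section{Shuffling at Unit Speed at Maximum Density}\label{sec:tiles}
Two agents cannot swap directly, and simulating one swap after another loses a
constant factor. Instead, we keep every tile spinning. Neighboring tiles can
then trade agents without losing a step. The slower simulation is needed only
at the beginning and the end.

\begin{lemma}[Rearranging within Tiles]\label{l:local}
Arbitrary permutations within all tiles can be performed simultaneously in
$O(1)$ steps.
\end{lemma}
\begin{proof}
We use the three-step swap of \citet{Yu}. On a $2\times3$ grid, rotate the left
square clockwise, then the right square clockwise, and then the boundary
counterclockwise. This exchanges the first two agents of the top row and fixes
the rest. Now group the tiles into straight blocks of two or three. The
boundary cycle of a block contains all its vertices. Conjugating the swap by
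rotations of this cycle exchanges any two consecutive vertices, and these
exchanges generate all permutations of the block. The blocks are disjoint and
of bounded size.
\end{proof}

A \emph{layer} is a set of agents with distinct start tiles and distinct goal
tiles. It defines a swap routing instance on the
$\frac{m_1}{2}\times\frac{m_2}{2}$ table of tiles.

\begin{lemma}[Spinning Tiles]\label{l:spin}
Suppose that the agents are partitioned into four layers, each with an
alternating schedule of at most $T$ rounds. Then these schedules yield a MAPF
solution of makespan $2T+O(1)$.
\end{lemma}
\begin{proof}
Delaying a schedule by one round if necessary, assume that $x+y+t$ is even for
every exchange. Number the corners of each tile clockwise: $0$ is top right,
$1$ bottom right, $2$ bottom left, and $3$ top left. At time $s$, the
\emph{slot} of layer $c\in\{0,1,2,3\}$ in tile $(x,y)$ is corner
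\[
s-c+2(x+y)\pmod4.
\]
Use Lemma~\ref{l:local} to put every agent in its slot for time $0$, and fill
the empty slots with virtual agents. By default, every agent moves one corner
clockwise in each step, and so stays in its slot.

Suppose that round $t$ of layer $c$ exchanges tile $v=(x,y)$ with its right or
lower neighbor $v'$.
\begin{itemize}[leftmargin=5mm]
\item If $v'$ is to the right, we act at time $c+2t$. The two agents are at
corner $0$ of $v$ and corner $2$ of $v'$. The first steps right, to corner $3$
of $v'$. The second steps left, to corner $1$ of $v$.
\item If $v'$ is below, we act at time $c+2t+1$. The two agents are at corner
$1$ of $v$ and corner $3$ of $v'$. The first steps down, to corner $0$ of $v'$.
The second steps up, to corner $2$ of $v$.
\end{itemize}
In both cases the two agents trade their default destinations. They therefore
exchange slots, and no other agent is affected. An agent takes part in at most
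one trade per step, so each step permutes the vertices. Moreover, all moves go
right along the top rows of tiles, left along bottom rows, down along right
columns, and up along left columns. No edge is used in both directions.

All four schedules are complete at time $2T+O(1)$. Every agent is then in its
goal tile, and Lemma~\ref{l:local} finishes the solution.
\end{proof}

The one-way pattern in this proof is the Manhattan orientation of the grid. A
similar four-step cycle of couplings appears in driven lattice models in
physics \citep{Rud}.

\begin{theorem}[MAPF at Any Density]\label{t:full}
Every instance on an $m_1\times m_2$ grid with even sides, other than
$2\times2$, can be solved in polynomial time with makespan $m_1+2m_2+O(1)$.
\end{theorem}
\begin{proof}
View each agent as an edge from its start tile to its goal tile. This bipartite
multigraph has maximum degree at most four, so Theorem~\ref{t:konig} gives four
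layers. Let $n_i=m_i/2$. Within a layer, apply Theorem~\ref{t:konig} to start
rows and goal rows. This assigns transit columns in $[n_2]$ so that items with
a common start row, or a common goal row, get different columns. The usual row,
column, and row sorts take $n_2+n_1+n_2$ rounds. Apply Lemma~\ref{l:spin}.
\end{proof}

\begin{remark}
A parity assumption is necessary. Take a full grid with $m_1$ even and
$m_2\ge3$ odd, and exchange its top and bottom halves. In each step, equally
many agents cross the middle cut in the two directions, so at most $(m_2-1)/2$
cross downward. The makespan is at least $m_1m_2/(m_2-1)$, which is not
$m_1+O(1)$ for fixed $m_2$.
\end{remark}

\section{Matching the Diameter at One-Half Density}\label{sec:half}
\subsection{Choosing Transit Columns by Stable Matching}
A swap routing instance is \emph{sparse} if, in every row, each pair of columns
$\{2k-1,2k\}$ holds at most one start and at most one goal. Then a row has at
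most $\lceil n_2/2\rceil$ starts, and any $\ell$ consecutive cells of a row have
at most $\ell/2+1$. The same holds for goals. We show that each row shuffle
needs only half its usual time. Put
\[
R=\lfloor n_2/2\rfloor+2\ge(n_2+3)/2.
\]

\begin{lemma}[Nearby Transit Columns]\label{l:stable}
In a sparse instance, transit columns can be assigned in polynomial time so
that items with a common start row or a common goal row get different columns,
and each item's transit column is within distance $R$ of both its start column
and its goal column.
\end{lemma}
\begin{proof}
Order the items of each start row by the distance from their start to the
nearer end of the row, smallest first, breaking ties arbitrarily. Order the
items of each goal row in the same way, using their goals.

Fix an item whose start is at distance $\delta$ from the nearer end. Let $a$ be
the number of its predecessors in its start row, and let $z$ be the number of
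columns farther than $R$ from its start. We claim that
\[
a+z\le(n_2-1)/2.
\]
If $z=0$, this follows from $a\le\lceil n_2/2\rceil-1$. Otherwise
$z=n_2-1-\delta-R$. The item and its predecessors lie in two intervals of
$\delta+1$ cells, so $a\le\delta+2$. Then $a+z\le n_2+1-R\le(n_2-1)/2$.

The corresponding numbers $a',z'$ at the goal satisfy the same inequality. Call
a column \emph{admissible} for the item if it is within distance $R$ of both
its start and its goal. There are at least $n_2-z-z'\ge a+a'+1$ admissible
columns.

Following \citet{Gal}, process the columns one at a time. For column $u$, view
the unassigned items for which $u$ is admissible as edges between start rows
and goal rows. Let each row prefer its earlier items. Compute a stable matching
\citep{GS} and assign $u$ to its edges. By stability, each edge left out has a
predecessor, in its start row or its goal row, that receives $u$. A predecessor
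receives only one column, so our item is left out at most $a+a'$ times. It
therefore receives an admissible column.
\end{proof}

Short distances alone do not make a shuffle fast: exchanging two adjacent full
blocks of length $R$ takes about $2R$ rounds. Sparsity removes this factor.

\begin{lemma}[Sparse Row Shuffle]\label{l:sparse}
Suppose that any $\ell$ consecutive cells of a row hold at most $\ell/2+1$
items, and that the items have distinct destinations in the row, each within
distance $R$. Then an odd-even sort routes them in $R+2$ rounds.
\end{lemma}
\begin{proof}
Fill the empty cells with virtual items and give them the unused destinations
in left-to-right order. Use destinations as keys. Fix a threshold $j$ and an
edge $i$ with $P_i,Q_i>0$. The virtual items are in order, so they cannot
contribute to both $P_i$ and $Q_i$.

If $P_i$ counts only real items, these lie in positions $j+1-R,\dots,i$. Hence
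$P_i\le(R+i-j)/2+1$ and $P_i+Q_i=2P_i+j-i\le R+2$. If $Q_i$ counts only real
items, these lie in positions $i+1,\dots,j+R$, and likewise
$P_i+Q_i=2Q_i+i-j\le R+2$. Apply Lemma~\ref{l:sort}(b).
\end{proof}

\begin{theorem}[Balanced MAPF, $\le\frac12$ Density]\label{t:half}
On an $m_1\times m_2$ grid with even sides, other than $2\times2$, every
instance with at most two starts and two goals per tile can be solved in
polynomial time with makespan $m_1+m_2+O(1)$. Some such instances require
$m_1+m_2-2$ steps.
\end{theorem}
\begin{proof}
Group the tiles of each tile row into consecutive pairs, leaving the last tile
alone if necessary. A group holds at most four starts and four goals. Applying
Theorem~\ref{t:konig} to start groups and goal groups gives four sparse layers.

In each layer, choose transit columns by Lemma~\ref{l:stable}. By
Lemma~\ref{l:sparse}, the first row shuffle takes $R+2$ rounds. So does the
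last, which we plan from the goals and run backward. With $n_i=m_i/2$, the
column shuffle takes $n_1$ rounds, for a total of at most $n_1+n_2+8$. Apply
Lemma~\ref{l:spin}. For the lower bound, send an agent between opposite
corners.
\end{proof}

\subsection{The Limit of Three Separate Shuffles}
A \emph{three-shuffle schedule} first makes only row exchanges, then only
column exchanges, and then only row exchanges, or does the same with rows and
columns interchanged. For such schedules, one half is the largest density at
which the diameter can be matched.

\begin{proposition}[Lower Bound for Three Shuffles]\label{p:three}
Let $1\le p\le q$ be integers, let $\rho=p/q$, and let $q$ divide $n$. On an
$n\times n$ table, put an item on each cell $(x,y)$ with $(x+y)\bmod q<p$, and
give it the goal $(y,x)$. Every three-shuffle schedule for this instance has at
least $(1+2\rho)n-q-2$ rounds.
\end{proposition}
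\begin{proof}
By symmetry, assume that the order is row, column, row. The $\rho n$ items
starting in row $1$ have distinct transit columns and all end in column $1$. So
the last shuffle takes at least $\rho n-1$ rounds. The items ending in row $1$
give the same bound for the first shuffle. Some item of row $1$ starts in one
of the last $q$ columns, and it needs at least $n-q$ rounds of the column
shuffle.
\end{proof}

In particular, transposing a full table takes at least $3n-3$ rounds with
three separate shuffles, whichever transit columns are chosen.

\section{Beating Three Shuffles at Maximum Density}\label{sec:fold}
We now route an $n\times n$ table in at most $\frac{11}{4}n+28$ rounds. We may
assume that the table is full. We may also assume $n\ge113$, since otherwise
$3n$ rounds are within the bound.

The plan is to keep the column shuffle and reach the transit columns in about
$\frac78n$ rounds. Columns near a wall must then be filled with items whose
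starts and goals are not too close to the opposite wall. A row may have no such
items, as the transposition shows. It has to borrow them from other rows, and
the borrowing must not delay the items that travel farthest. The schedule has
three overlapping stages:
\begin{enumerate}
\item \emph{Fold.} Send half of each row to the left half of the table and the
rest to the right half. Columns near the walls finish early.
\item \emph{Borrow.} As each of the outer columns finishes, permute its items
within four bands of rows.
\item \emph{Sort.} Within each half, sort the rows by transit column, releasing
each edge as soon as its cells are ready.
\end{enumerate}
The column shuffle follows. The three stages are then run backward to reach the
goals.

\subsection{Folding the Table}
\begin{lemma}[Fold]\label{l:fold}
The items can be split into two classes with the following property. From the
start configuration, and also from the goal configuration, row sorts bring the
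first class into the left $\lceil n/2\rceil$ columns and the second into the
remaining columns. In each half, the $x$-th column from the outer wall takes
part in no exchange after round $x+2$.
\end{lemma}
\begin{proof}
If $n$ is odd, use Theorem~\ref{t:konig} to choose $n$ items with distinct start
rows and distinct goal rows, and give them key $0$. Pair the remaining items of
each start row consecutively from left to right. Do the same in each goal row.
These items are the edges of a $2$-regular bipartite multigraph on start pairs
and goal pairs. Split it into two perfect matchings and give them keys $0$ and
$1$. The keys define the classes.

In either configuration, each row has $j=\lceil n/2\rceil$ zeros. A prefix or
suffix of the row separates at most one pair and contains at most one unpaired
zero. Thus $P_i\le(i+1)/2$ and $Q_i\le(n-i+2)/2$, so the integer $P_i+Q_i$ is at
most $j+1$. By Lemma~\ref{l:sort}(a), edge $i$ makes no exchange after round
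$j+1-|i-j|$. This equals $i+1$ for $i\le j$ and is at most $n-i+2$ for $i\ge j$.
The $x$-th column of the left half meets only edges $x-1$ and $x$. That of the
right half meets only edges $n-x$ and $n-x+1$.
\end{proof}

\subsection{Assigning Transit Columns}
We treat the two halves separately. Fix one, let
$w\in\{\lfloor n/2\rfloor,\lceil n/2\rceil\}$ be its width, and number its
columns from the outer wall. Its \emph{start} and \emph{goal} configurations
are now those produced by the two folds. Put
\[
g=\lfloor w/4\rfloor,\qquad h=w-3g,\qquad
b_u=\max\bigl\{0,\lfloor(g-u)/2\rfloor-4\bigr\}\quad(u\in[w]).
\]
The sequence $b_u$ is nonincreasing. An item is \emph{eligible} for $u$ if its
start column and its goal column are both at most $w-b_u$. Eligibility will
ensure that the item reaches column $u$ in time.

Given a partition of the rows into four intervals, called \emph{bands}, we
divide the half into \emph{segments}. In each of the first $2g$ columns, the
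segments are the intersections of the column with the bands. Every other cell
is a segment by itself. Permuting items within segments changes neither their
columns nor their bands.

\begin{lemma}[Column Assignment]\label{l:assign}
For each of the start and goal configurations, one can choose four bands of at
most $2g+4$ rows and rearrange the items within segments, and one can give each
item a transit column in $[w]$, so that the following hold in every row of both
rearranged configurations.
\begin{enumerate}[label=(\roman*)]
\item Each transit column occurs exactly once.
\item An item with transit column $u$ lies in a column at most $w-b_u$.
\item For every $j\in[w]$, the number $N_j$ of items in the first $2g$ columns
with transit column greater than $j$ satisfies $2N_j+j\le w+g+2$.
\end{enumerate}
These choices can be made in polynomial time.
\end{lemma}
\begin{proof}
\emph{Step 1: the bands.}
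Write $n=4\beta+\sigma$ with $0\le\sigma\le3$. Each configuration will have
three bands of $\beta$ rows and one \emph{long} band of $\beta+\sigma$ rows.
Since $n\le2w+1\le8g+7$, we have $\beta+\sigma\le2g+4$.

At most $2b_1n\le wn/4$ items fail to be eligible for $1$, so at least $3wn/4$
items are eligible for every $u$. The four intervals
$I_a=\{(a-1)\beta+1,\dots,a\beta+\sigma\}$, $a\in[4]$, cover the rows. Hence,
for some $a$ and $a'$, at least $3wn/64\ge5w$ of these items start in $I_a$ and
end in $I_{a'}$. Make $I_a$ the long start band and $I_{a'}$ the long goal band;
this determines the other bands. Let $Z$ consist of $5w$ of the items just
found. This reserve serves only to handle the $\sigma$ extra rows.

\smallskip
\emph{Step 2: the transit columns $1,\dots,h$.}
We assign these in increasing order, rearranging both configurations as we go.
Once an item is assigned, it is \emph{frozen} in its current cell in both
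configurations. Other items are \emph{free}. Before column $u$ is processed,
each row of each configuration has one frozen item for each of $1,\dots,u-1$.
It therefore has
\[
d=w-u+1\ge3g+1
\]
free items. We also ensure that each $u$ with $b_u>0$ uses at most three items
of $Z$.

If $b_u=0$, every item is eligible. The free items form a $d$-regular bipartite
multigraph between the rows of the two configurations, and we assign $u$ to a
perfect matching.

Now suppose that $b_u>0$, and put $f=2(g-u)$. Then
\begin{equation}\label{eq:f}
0<f\le2g\qquad\text{and}\qquad b_u\le f/4-4.
\end{equation}
At least $5w-3(u-1)>4w$ items of $Z$ are free. Choose three of them that lie in
distinct rows in each of the two current configurations. This can be done
greedily, because each choice rules out at most $2w$ items. The
\emph{candidates} are these three items together with all free items outside
$Z$ that are eligible for $u$.

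Let $S_y$ be the set of free items whose start segment currently has a free
item in row $y$. These are the items that row $y$ can obtain. Define $S'_y$ in
the same way for the goal configuration. For sets of rows $Y,Y'$, put
\[
S(Y)=\bigcup_{y\in Y}S_y,\qquad S'(Y')=\bigcup_{y\in Y'}S'_y,\qquad
e=|Y|+|Y'|-n.
\]
We claim that $S(Y)\cap S'(Y')$ contains at least $e$ candidates. Assume
$e\ge1$. Let $\bar Y$ be the union of the start bands meeting $Y$, let $\bar Y'$
be the union of the goal bands meeting $Y'$, and put
$\bar e=|\bar Y|+|\bar Y'|-n\ge e$.

\smallskip
\emph{Case 1: $\bar Y$ and $\bar Y'$ have at most four bands in total.}
Their total size exceeds $n=4\beta+\sigma$. So both long bands are included,
and $\bar e\le\sigma\le3$. Consequently
\[
|\bar Y\setminus Y|+|\bar Y'\setminus Y'|=\bar e-e\le3-e.
\]
The three chosen items of $Z$ lie in distinct rows of the long band in each
configuration. At least $e$ of them therefore lie both in a row of $Y$ and in a
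row of $Y'$. These belong to $S(Y)\cap S'(Y')$.

\smallskip
\emph{Case 2: $\bar Y$ and $\bar Y'$ have at least five bands in total.}
Now $\bar e\ge5\beta-n=\beta-\sigma\ge n/4-4$. Each row of $Y$ contributes its
$d$ free items to $S(Y)$. A row of $\bar Y\setminus Y$ shares a band with a row
of $Y$. At least $2g-2(u-1)\ge f$ of the first $2g$ columns hold free items in
both rows, so it contributes at least $f$ items. Thus
\[
|S(Y)|\ge d|Y|+f\bigl(|\bar Y|-|Y|\bigr),
\]
and similarly for $S'(Y')$. There are $dn$ free items in all, so
\[
|S(Y)\cap S'(Y')|\ge de+f(\bar e-e).
\]
An item of $S(Y)$ whose start column exceeds $w-b_u\ge2g$ is alone in its start
segment, and so lies in a row of $Y$. There are at most $b_u|Y|$ such items.
With the same count for goals, the intersection contains at most $b_u(n+e)$
ineligible items. It contains at most $5w$ items of $Z$. By \eqref{eq:f} we have
$d-f-b_u\ge3g+1-2g-g/2\ge1$, and the number of candidates in the intersection is
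at least
\begin{align*}
(d-f-b_u)e+f\bar e-b_un-5w
&\ge e+f\Bigl(\frac n4-4\Bigr)-\Bigl(\frac f4-4\Bigr)n-5w\\
&=e+4n-4f-5w\ \ge\ e.
\end{align*}
The last inequality uses $4f\le2w$ and $7w\le4n$. This proves the claim.

\smallskip
Apply Theorem~\ref{t:ff} to the candidates in the sets $S_y$ and $S'_y$. It
yields $n$ candidates, allotted one to each start row and also one to each goal
row. An item allotted to start row $y$ belongs to $S_y$, so its segment has a
cell in row $y$ that holds no frozen item. Different chosen items need different
cells. We can therefore permute the free items within start segments so that
each chosen item reaches its allotted row. Do the same in the goal
configuration. Assign $u$ to the chosen items and freeze them.

\smallskip
\emph{Step 3: the transit columns $h+1,\dots,w$.}
We make no further rearrangement. Each row of each configuration has $3g$ free
items. Divide them, in order of column, into three groups of $g$. The free items
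are the edges of a $g$-regular bipartite multigraph on start groups and goal
groups. Split it into perfect matchings $M_1,\dots,M_g$. Each $M_c$ has three
items in every row of both configurations. Split it in turn into three perfect
matchings between rows, and assign them the transit columns $h+3c-2$, $h+3c-1$,
and $h+3c$.

Property (i) is now immediate. Property (ii) holds by eligibility in Step 2, and
because $b_u=0$ for $u>h\ge g$. For (iii), if $j<h$, then $N_j\le2g$ gives
$2N_j+j\le4g+h=w+g$. Otherwise write $j=h+3k+s$ with $0\le s\le2$. An item
counted by $N_j$ was assigned in Step 3. It lies in one of the first two groups
of its row and in one of $M_{k+1},\dots,M_g$. Thus $N_j\le2(g-k)$, and
\[
2N_j+j\le4g+h+s-k\le w+g+2.\qedhere
\]
\end{proof}

\subsection{Overlapping the Stages}
Put $D=\lfloor7n/8\rfloor+14$.

\begin{lemma}[Reaching the Transit Columns]\label{l:reach}
Starting from the start configuration of a half, there is a schedule of $D$
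rounds that takes every item to its transit column, in the row given to it by
Lemma~\ref{l:assign}. The schedule stays within the half and uses column $x$
only after round $x+2$. The same holds for the goal configuration.
\end{lemma}
\begin{proof}
In each column $x\le2g$, carry out the rearrangement by sorting its four
segments in rounds $x+3,\dots,x+2g+6$. These rounds suffice because a segment
has at most $2g+4$ cells, and they end by round $4g+6\le D$. Superimpose a sort
of each row by transit column, with release times
\[
r_i=\begin{cases}i+2g+7,&i\le2g,\\ i+3,&i>2g.\end{cases}
\]
Edge $i$ is then used only when columns $i$ and $i+1$ are available and their
segment sorts are complete. So the row sorts act on the rearranged
configuration. By (i), the keys of each row are a permutation of $[w]$.

We verify \eqref{eq:crit}. Fix a threshold $j$ and an edge $i$ with
$P_i,Q_i>0$. If $i\le2g$, then $P_i\le N_j$, and (iii) gives
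\[
r_i+P_i+Q_i=2g+7+2P_i+j\le w+3g+9\le2w-g+9.
\]
If $i>2g$, then by (ii) the items counted by $Q_i$ lie in columns
$i+1,\dots,w-b_j$. As $Q_i>0$, this gives $i+Q_i\le w-b_j$. Since
$2b_j\ge g-j-9$,
\[
r_i+P_i+Q_i=2(i+Q_i)-j+3\le2w-g+12.
\]
Finally, $g\ge(w-3)/4$ and $w\le(n+1)/2$ imply $2w-g+12<7n/8+14$. The left side
is an integer, so it is at most $D$. Apply Lemma~\ref{l:sort}(b).
\end{proof}

\begin{theorem}[Routing Number of the Square Grid]\label{t:rt}
For every $n$, every permutation of the $n\times n$ table has an alternating
schedule of at most $\frac{11}{4}n+28$ rounds, computable in polynomial time.
\end{theorem}
\begin{proof}
For $n\le112$, use the three sorts from the proof of Theorem~\ref{t:full}.
Otherwise, superimpose the start fold and the two start schedules of
Lemma~\ref{l:reach}, one for each half. The fold is finished with column $x$ of
a half by round $x+2$, and the schedule of that half uses it only later. We
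obtain a schedule of $D$ rounds that takes every item from its original start to
its transit column. The same construction takes every item from its original
goal to its transit column in $D$ rounds.

The two resulting configurations differ by a permutation within each column.
Run the first schedule, sort the columns in $n$ rounds, and run the second
schedule backward. The total is $2D+n\le\frac{11}{4}n+28$. All the pieces are
odd-even sorts, so their phases can be chosen to make the schedule alternating.
The computation consists of these sorts and $O(n)$ applications of
Theorems~\ref{t:konig} and~\ref{t:ff}.
\end{proof}

\begin{theorem}[MAPF on Square Grids at Any Density]\label{t:square}
For even $m\ge4$, every instance on the $m\times m$ grid can be solved in
polynomial time with makespan $\frac{11}{4}m+O(1)$.
\end{theorem}
\begin{proof}
Fill the grid with virtual agents and form four layers as in
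Theorem~\ref{t:full}. Route each layer by Theorem~\ref{t:rt} with $n=m/2$, and
apply Lemma~\ref{l:spin}.
\end{proof}

\section{Generalization to 3D}\label{sec:3d}
In 3D, we move each agent to a transit plane, solve a 2D instance in every
plane, and move the agents from their planes to their goals. Here a \emph{plane}
is an $m_1\times m_2$ slice, and a \emph{line} is a path of $m_3$ vertices
perpendicular to the planes. We partition the grid into $2\times2\times2$
\emph{cubes}.

\begin{theorem}[Makespan Upper Bounds in 3D]\label{t:3d}
Let $m_1\ge m_2\ge m_3\ge4$ be even. On the $m_1\times m_2\times m_3$ grid, the
following makespans can be achieved in polynomial time.
\begin{enumerate}[label=(\alph*)]
\item For every instance, $m_1+2m_2+2m_3+O(1)$. If $m_1=m_2$, this improves to
$\frac{11}{4}m_1+2m_3+O(1)$.
\item For every instance with at most two starts and two goals per cube,
$m_1+m_2+m_3+O(1)$.
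\end{enumerate}
\end{theorem}
\begin{proof}
(a) By Theorem~\ref{t:konig}, assign planes so that agents with a common start
line, or a common goal line, get different planes. Pair adjacent lines into
$m_3\times2$ grids. By Theorem~\ref{t:full}, every agent can reach the vertex
where its start line meets its plane in $m_3+O(1)$ steps. Within each plane,
move the agents to their goal lines by Theorem~\ref{t:full} or
Theorem~\ref{t:square}. Another $m_3+O(1)$ steps finish the solution.

(b) Partition the grid into $2\times2\times m_3$ tubes, and select the same
$2\times m_3$ face of each tube. The at most two agents of a cube can be moved
onto this face, within the cube, in $O(1)$ steps. Treat the goals likewise.
Regard the faces as the rows of a table with $m_3/2$ columns, one cell per tile.
Form four sparse layers as in Theorem~\ref{t:half}, and assign transit columns
by Lemma~\ref{l:stable}.

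Apply Lemmas~\ref{l:sparse} and~\ref{l:spin} in each face separately. In
$m_3/2+O(1)$ steps, they take each agent of layer $c$ to corner $c$ of the tile
in its transit column. The same construction from the goals puts that agent in
the same plane. A plane meets each tube in one of its own tiles, and only two
vertices of that tile lie on the selected face. Each plane therefore holds a
balanced 2D instance. Solve these by Theorem~\ref{t:half}, and run the
construction from the goals backward.
\end{proof}

\section{Conclusion and Discussion}\label{sec:concl}
The length of three shuffles is not the true worst-case cost of dense routing on
a square grid. For balanced instances at half density, stable matchings reduce
the makespan on even-sided grids to the diameter plus a constant. On a full
square, overlapping the shuffles saves a quarter of the side length, both for
swap routing and, when the side is even, for MAPF.

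\medskip
\noindent\textbf{Limitations.}
Our bounds are in terms of the side lengths, so they say little about instances
in which every agent is close to its goal. The algorithms have not been
implemented, and we have not optimized the additive constants. In particular,
the bound of Theorem~\ref{t:rt} is below $3n$ only for $n\ge113$. Spinning tiles
keep every agent moving and turning, which is costly under objectives other than
makespan. Obstacles are not supported.

\medskip
\noindent\textbf{The constant at full density.}
The leading constant for the square now lies between $2$ and $\frac{11}{4}$ in
both models, and we do not determine it. Our schedule still spends $n$ rounds on
a separate column shuffle. Overlapping that shuffle with the other stages is the
natural next step. By Lemma~\ref{l:spin}, any improvement by alternating
schedules carries over to MAPF.

\medskip
\noindent\textbf{Clustered agents.}
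Theorem~\ref{t:half} bounds the density in every tile. It remains open whether
makespan $m_1+m_2+O(1)$ is always possible when only the total number of agents
is at most $m_1m_2/2$.

\end{document}
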